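\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\unw}{\mathrm{unw}}
\newcommand{\val}{\mathrm{val}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Regret Regimes for\\ Reduced Cost Influence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighting corrupted training data with the help of a clean validation set is one way to protect a predict-then-optimize pipeline. Zhang, Amin and Perakis derive such weights from reduced cost influence functions (RCIFs), and their main theorem compares the resulting regret bound with those of two baselines as the validation size varies. We give a short proof that has smaller constants and needs no leave-one-out analysis, concentration inequality or coupling. The key observation is that bounded residuals limit the size of the corruption, so the regret bound holds for any weights with the same range and noise condition. The proof also shows that the theorem's regime of improvement over unweighted least squares is empty. Finally, one inequality in the formal statement is false as printed. We give a counterexample and recover the intended conclusion from our sharper bound.
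\end{abstract}

\section{Introduction}

When a learned model supplies the costs of a linear program, corrupted training labels can lead to poor decisions. \citet{zap}, henceforth ZAP, respond by scoring each training point by its influence on reduced costs at clean validation points and refitting with exponential weights. Their main result (Theorem~2, stated formally as Theorem~7) bounds the expected regret of this estimator and compares the bound with those for unweighted and validation-only least squares. Most of its proof goes into obtaining a contraction factor $\Phi$ for the weights of corrupted points. That step uses leave-one-out identities, score stability, Hoeffding's inequality, a coupling of corruption sets, and exchangeability. How much of this does the theorem require?

We show that all of these steps can be dropped. In their place we exchange one corrupted index with one clean index. This moves a residual by nearly the corruption size $\alpha$, so the residual bound also bounds $\alpha$. As a consequence, for temperature $\lambda$ and score bound $M$, the factor $e^{6\lambda M}\Phi$ in ZAP's bias term is at least $e^{2\lambda M}$. But $e^{2\lambda M}$ is the factor that an elementary least-squares estimate gives from the range of the weights alone. The whole proof consists of three short lemmas, and it does not use ZAP's basis-stability assumption.

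The argument brings out two facts about the statement. First, the comparison with unweighted least squares and the ``sweet spot'' are valid implications whose hypotheses cannot be met. Second, the comparison with validation-only least squares holds as worded in ZAP's Theorem~2, but the particular inequality printed in their Theorem~7(2) can fail. We determine when that inequality holds, and we prove the comparison on the entire claimed range with our smaller bound. Every other assertion of the theorem is proved as stated.

\section{Related Work}

\paragraph{Reweighting under noisy data.}
Influence functions \citep{koh} and validation-guided weights \citep{ren} underlie the RCIF method. The closest work is ZAP, whose proof is the only earlier one we know. We keep their formula for the score, their split of the parameter error into noise and corruption, their estimate of the unweighted bias, and their route from squared error to regret. Each is proved again here. Our contribution is to replace their contraction analysis by Lemma~\ref{lem:swap}.

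\paragraph{Weighted least squares.}
The matrix estimate in Lemma~\ref{lem:mse} is a standard bound on a weighted pseudoinverse. \citet{stewart} and \citet{oleary} give deeper bounds that do not depend on the weights, which we do not need. Lemma~\ref{lem:swap} uses the classical hat-matrix expression for fitted values \citep{hoaglin}.

\paragraph{Margins in decision-aware learning.}
\citet{balghiti} introduce the distance to degeneracy and use it to obtain a Lipschitz-type property of the optimization oracle, and \citet{hu} derive fast regret rates for plug-in decisions under a margin condition. Lemma~\ref{lem:regret} uses the former idea to shorten ZAP's conversion of error into regret.

\section{Setting}

\paragraph{Downstream optimization.}
Let $\mathcal X=\{x\in\R^d: Ax=b,\ x\ge0\}$ be a nondegenerate polytope of diameter $L$, and let $x^*(c)$ minimize $c^\top x$ over $\mathcal X$.

\paragraph{Upstream predictor and data.}
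As in ZAP's theory, a parameter $\theta\in\R^{d\times q}$ predicts the cost $\theta z$ from features $z\in\R^q$. We observe $n$ training points $(z_j,\tilde c_j)$ and $m$ clean validation points $(z_v,c_v)$. Here $\tilde c_j=c_j+\eta_j$, and $\eta_j=0$ outside a corruption set $\mathcal C$.

\paragraph{Fitting algorithm.}
For positive weights $p$, let $\hat\theta_p$ minimize $\sum_jp_j\|\theta z_j-\tilde c_j\|^2$. Equal weights give $\hat\theta$, and least squares on the validation set gives $\hat\theta_\val$. Write
\[
\hat\Sigma=\frac1n\sum_jz_jz_j^\top,\qquad
\kappa(z,z')=z^\top\hat\Sigma^{-1}z',\qquad
r_j=\hat\theta z_j-\tilde c_j .
\]

\section{Preliminaries}

\paragraph{Bases and reduced costs.}
For a feasible basis $B$ with vertex $x^B$ and an index $k\notin B$, the edge direction $\delta(B,k)$ equals $-A_B^{-1}A_k$ on $B$, one at $k$, and zero elsewhere. The reduced cost is $c^\top\delta(B,k)$. Each $x\in\mathcal X$ can be written as $x^B+\sum_{k\notin B}x_k\delta(B,k)$, so $x^B$ is the unique optimum when all reduced costs are positive. The margin of $c$ is
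\[
\pi(c)=\min_{k\notin B}\frac{c^\top\delta(B,k)}{\|\delta(B,k)\|},\qquad B\text{ optimal for }c .
\]

\paragraph{Regret.}
On an independent clean test point $(z,c)$, put $\Reg(\theta)=c^\top\bigl(x^*(\theta z)-x^*(c)\bigr)$. Expected regret averages over both the data and the test point.

\paragraph{RCIF scores and weights.}
Let $B_v$ be the optimal basis for $\hat\theta z_v$. Set $\sigma_v=1$ if $B_v$ is also optimal for $c_v$, and $\sigma_v=-1$ otherwise. A scoring rule selects an edge $\delta_v=\delta(B_v,k_v^*)$. ZAP's two-sided rule takes the edge attaining the margin. When $\sigma_v=-1$, their directed rule restricts this minimization to edges with negative reduced cost under $c_v$. Our proof applies to any selection.

Add $t\|\theta z_j-\tilde c_j\|^2$ to the average training loss, and let $\mathcal I_j$ be the derivative of the minimizer at $t=0$. Differentiating the normal equations gives $\mathcal I_j\hat\Sigma+r_jz_j^\top=0$. The RCIF is $\delta_v^\top\mathcal I_jz_v$, so the scores and the one-step weights at temperature $\lambda>0$ are
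\begin{equation}\label{eq:score}
\Psi_j=\frac1m\sum_v\sigma_v\,\delta_v^\top\mathcal I_jz_v
=-\frac1m\sum_v\sigma_v\,\kappa(z_j,z_v)\,\delta_v^\top r_j,
\qquad
p_j=\frac{e^{\lambda\Psi_j}}{\sum_ie^{\lambda\Psi_i}} .
\end{equation}

\section{Theoretical results}

\subsection{Setting and assumptions}

All the following hypotheses come from ZAP. As there, bounds on random quantities hold almost surely.

\begin{description}
\item[(D1) Features.] The clean points are iid from a law $\mathcal D$, with $\|z\|\le R$ and $\hat\Sigma\succeq\mu I$ for some $\mu>0$.
\item[(D2) Noise.] We have $c=\theta^\star z+\varepsilon$. The entries of $\varepsilon$ are centered and $\sigma_\varepsilon$-sub-Gaussian, and are independent of one another and of $z$. In particular their variances are at most $\sigma_\varepsilon^2$.
\item[(D3) Corruption set.] The set $\mathcal C$ is uniform among subsets of size $\beta n$, where $0<\beta<1/2$, and is independent of the clean points.
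\item[(D4) Corruption direction.] Each clean point carries a unit edge direction $\hat\delta_j$ at its optimal basis, chosen without reference to the validation set or the fit. For $j\in\mathcal C$ we have $\eta_j=-\alpha\hat\delta_j$, where $\alpha>0$.
\item[(D5) Geometry.] Every edge direction has norm at most $D$.
\end{description}

\begin{assumption}[Alignment]\label{ass:align}
For a fresh point $(z,c)$ with direction $\hat\delta$, let $\gamma=\E_v[\sigma_v\kappa(z,z_v)\delta_v^\top\hat\delta]$, the expectation being over an independent validation point. There are $\gamma_0>0$ and $\delta_\gamma\in(0,1/n)$ with $\Pr[\gamma\ge\gamma_0]\ge1-\delta_\gamma$.
\end{assumption}

\begin{assumption}[Margin]\label{ass:margin}
For some $\omega>0$, we have $\pi(\theta^\star z)\ge1/\omega$.
\end{assumption}

\begin{assumption}[Residuals]\label{ass:res}
We have $\|r_j\|\le R_r$ for every $j$.
\end{assumption}

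\begin{assumption}[Validation design]\label{ass:val}
We have $\frac1m\sum_vz_vz_v^\top\succeq\mu I$.
\end{assumption}

\begin{assumption}[Weights and noise]\label{ass:noise}
Put $Z=[z_1,\dots,z_n]$, $\mathcal E=[\varepsilon_1,\dots,\varepsilon_n]$ and $P=\diag(p)$. Each row $u^\top$ of $\mathcal E$ satisfies $\E[uu^\top\mid P,Z]\preceq\sigma_\varepsilon^2I_n$.
\end{assumption}

ZAP also assume bounded leave-one-out residuals and leave-one-out stability of the validation bases. We need neither.

\subsection{Expected regret upper-bound comparison}

ZAP's constants are $M_\gamma=DR^2/\mu$ and $M=R_rM_\gamma$, and their contraction factor is
\begin{equation}\label{eq:Phi}
\Phi(m)=e^{-\lambda\alpha\gamma_0/4}
+e^{2\lambda M}\Bigl(\delta_\gamma+e^{-m\gamma_0^2/(8M_\gamma^2)}\Bigr)+\rho_n .
\end{equation}
They leave the remainder $\rho_n=O(1/n)$ unspecified. We allow any such $\rho_n\ge0$, including zero, and suppress the dependence on $\lambda$ and $n$ in the notation.

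\begin{theorem}[Validation-size regret regimes of ZAP; informal]\label{thm:informal}
Assume (D1)--(D5) and Assumptions~\ref{ass:align}--\ref{ass:noise}, and let $m_\star,m^\star\in[1,\infty]$ be the thresholds that ZAP define from $\Phi$. As $n\to\infty$, the RCIF estimator has an expected regret upper bound that improves on
\begin{enumerate}
\item the bound for $\hat\theta$ when $m>m_\star$, where $m_\star$ is finite if $\Phi$ eventually falls below $\beta e^{-6\lambda M}$;
\item the bound for $\hat\theta_\val$ when $m<m^\star$, where $m^\star$ is finite;
\item both bounds when $m_\star<m<m^\star$.
\end{enumerate}
\end{theorem}

The precise version is Theorem~\ref{thm:formal}, proved in Appendix~\ref{app:proof}.

\begin{remark}
ZAP obtain a finite $m_\star$ for large $\lambda$ under the condition $\alpha\gamma_0>24M$. Lemma~\ref{lem:swap} shows that the assumptions force $\alpha\gamma_0\le4M$ once $n\ge4R^2/\mu$, and then $m_\star=\infty$. This is a limitation of the bounds. In the example of Appendix~\ref{app:example}, RCIF reweighting does reduce the true parameter error substantially.
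\end{remark}

\section{Conclusion}

The RCIF regret bound follows from the range of the weights, once one notices that the residual bound limits the corruption size. This shortens the proof, removes the leave-one-out hypotheses, and repairs the comparison with validation-only least squares. It also shows that the bound cannot certify a gain over unweighted least squares. A natural next step is to bound clean and corrupted scores separately, since a common bound $M$ must grow with the corruption that the scores are meant to detect.

\appendix

\section{Technical appendices}

\subsection{Statement and proof of Theorem~\ref{thm:informal}}\label{app:proof}

We assume (D1)--(D5) and Assumptions~\ref{ass:align}--\ref{ass:noise} throughout.

\subsubsection{Bounding the weights and the contraction factor}

\begin{lemma}[One exchange]\label{lem:swap}
If $n\ge4R^2/\mu$, then $\alpha\gamma_0\le4M$, and the RCIF weights satisfy
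\begin{equation}\label{eq:key}
\frac{\max_jp_j}{\min_jp_j}\;\le\;e^{2\lambda M}\;\le\;e^{6\lambda M}\Phi(m)
\qquad\text{for every }m\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Since $|\kappa|\le R^2/\mu$ and $\|\delta_v\|\le D$, equation~\eqref{eq:score} gives $|\Psi_j|\le M$, which proves the first inequality in~\eqref{eq:key}. The same two bounds give $\gamma\le M_\gamma$, so $\gamma_0\le M_\gamma$.

Fix the clean training points with their directions. Each of the finitely many sets of size $\beta n$ has positive probability of being $\mathcal C$. Hence, for almost every such sample, Assumption~\ref{ass:res} holds for all these sets at once. Take one that contains index $1$ but not index $2$, and exchange $1$ for $2$. The labels $\tilde c_1$ and $\tilde c_2$ each move by exactly $\alpha$, and no other label moves. The fitted value
\[
\hat\theta z_1=\frac1n\sum_j\kappa(z_j,z_1)\,\tilde c_j
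\]
therefore moves by at most $2\alpha R^2/(n\mu)\le\alpha/2$, so $r_1$ moves by at least $\alpha/2$. Its norm is at most $R_r$ both before and after, so $\alpha\le4R_r$.\footnote{As in ZAP's coupling argument, $\hat\delta_j$ belongs to the point and does not change with $\mathcal C$. The bound holds without this convention too. For each $t\in(0,1)$, with positive probability all clean training points lie within $t$ of a fixed point in the support of $\mathcal D$, while $1\in\mathcal C$ and $2\notin\mathcal C$. On this event $\|\hat\theta\|_F\le R\max_j\|\tilde c_j\|/\mu$ is bounded uniformly in $t$, so $r_2-r_1=\eta_1+O(t)$. Letting $t\to0$ gives $\alpha\le2R_r$.}
Thus $\alpha\gamma_0\le4R_rM_\gamma=4M$. The first term of~\eqref{eq:Phi} now gives $\Phi(m)\ge e^{-\lambda M}$, and the second inequality in~\eqref{eq:key} follows.
\end{proof}

\subsubsection{Bounding the parameter error and the regret}

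\begin{lemma}[Weights of bounded ratio]\label{lem:mse}
Let $p$ be any positive weights satisfying Assumption~\ref{ass:noise} and $\max_jp_j\le\tau\min_jp_j$ for a constant $\tau$. Then
\[
\E\|\hat\theta_p-\theta^\star\|_F^2\le\frac{2\tau R^2}{\mu^2}\Bigl(\frac{d\sigma_\varepsilon^2}{n}+\alpha^2\beta\Bigr).
\]
For equal weights, the bound holds with $\tau=1$ and with $\beta^2$ in place of $\beta$.
\end{lemma}

\begin{proof}
Put $H=[\eta_1,\dots,\eta_n]$, $G=ZPZ^\top$ and $K=PZ^\top G^{-1}$. The normal equations give $\hat\theta_p-\theta^\star=\mathcal EK+HK$. Since $G\succeq n\mu(\min_jp_j)I_q$,
\[
K^\top K=G^{-1}ZP^2Z^\top G^{-1}\preceq(\max_jp_j)\,G^{-1}\preceq\frac{\tau}{n\mu}I_q .
\]
Taking traces and using $q\mu\le\tr\hat\Sigma\le R^2$ yields $\|K\|_F^2\le\tau R^2/(n\mu^2)$. The matrix $K$ is a function of $(P,Z)$, so Assumption~\ref{ass:noise} and $\|H\|_F^2=n\alpha^2\beta$ give
\[
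\E\|\mathcal EK\|_F^2\le d\sigma_\varepsilon^2\,\E\|K\|_F^2,
\qquad
\|HK\|_F^2\le n\alpha^2\beta\,\|K\|_F^2 .
\]
The first claim follows from $\|X+Y\|_F^2\le2\|X\|_F^2+2\|Y\|_F^2$. For equal weights, Assumption~\ref{ass:noise} follows from (D2), and $HK=\frac1n\sum_{j\in\mathcal C}\eta_jz_j^\top\hat\Sigma^{-1}$ has Frobenius norm at most $\alpha\beta R/\mu$ by the triangle inequality.
\end{proof}

\begin{lemma}[From error to regret]\label{lem:regret}
For any estimator $\theta$ independent of the test point,
\[
\E\,\Reg(\theta)\le2L\omega\bigl(R^2\,\E\|\theta-\theta^\star\|_F^2+d\sigma_\varepsilon^2\bigr).
\]
\end{lemma}

\begin{proof}
Put $\bar c=\theta^\star z$ and $\hat c=\theta z$. Every $y\in\R^d$ satisfies
\[
\|x^*(y)-x^*(\bar c)\|\le L\omega\|y-\bar c\| .
\]
Indeed, if $\|y-\bar c\|<1/\omega$, then by Assumption~\ref{ass:margin} all reduced costs at the optimal basis of $\bar c$ stay positive under $y$, and the left side is zero. Otherwise the right side is at least $L$. Using the optimality of $x^*(\hat c)$, and then this inequality at $y=\hat c$ and $y=c$, we get
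\[
\Reg(\theta)\le(c-\hat c)^\top\bigl(x^*(\hat c)-x^*(c)\bigr)
\le L\omega\bigl(\|\hat c-\bar c\|+\|\varepsilon\|\bigr)^2
\le2L\omega\bigl(R^2\|\theta-\theta^\star\|_F^2+\|\varepsilon\|^2\bigr).
\]
Now take expectations.
\end{proof}

\subsubsection{Formal regret theorem statement}

Set $C_1=2L\omega R^2$, $C_2=8L\omega d\sigma_\varepsilon^2$, and
\[
v_0=\frac{2C_1R^2d\sigma_\varepsilon^2}{\mu^2},\qquad
b_0=\frac{2C_1R^2\alpha^2\beta}{\mu^2},\qquad
\xi_n=\frac{e^{6\lambda M}v_0}{n}.
\]
With the values of their constants substituted, ZAP's three bounds are
\[
R_\unw=\frac{v_0}{n}+\beta b_0+C_2,\qquad
R_w(m)=e^{6\lambda M}\Bigl(\frac{v_0}{n}+b_0\Phi(m)\Bigr)+C_2,\qquad
R_\val(m)=\frac{v_0}{m}+C_2 .
\]
Their thresholds are $m_\star=\inf S_\star$ and $m^\star=\sup S^\star$, where
\[
S_\star=\{m\ge1:e^{6\lambda M}\Phi(m)<\beta\},\qquad
S^\star=\{m\ge1:e^{6\lambda M}m\Phi(m)<v_0/b_0\}.
\]
We use the conventions $\inf\emptyset=\infty$ and $\sup\emptyset=1$. The quantity $\xi_n$ makes their $o(1)$ term explicit. Our sharper bound for the RCIF estimator is
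\[
\bar R_w=e^{2\lambda M}\Bigl(\frac{v_0}{n}+b_0\Bigr)+C_2 .
\]

\begin{theorem}[Validation-size regret regimes]\label{thm:formal}
Assume (D1)--(D5) and Assumptions~\ref{ass:align}--\ref{ass:noise}, and let $n\ge4R^2/\mu$. Then
\[
\E\,\Reg(\hat\theta)\le R_\unw,\qquad
\E\,\Reg(\hat\theta_p)\le\bar R_w\le R_w(m),\qquad
\E\,\Reg(\hat\theta_\val)\le R_\val(m).
\]
Moreover:
\begin{enumerate}
\item[(1)] \emph{Lower threshold.} If $m>m_\star$, then $R_w(m)<R_\unw+\xi_n$. If $e^{-\lambda\alpha\gamma_0/4}<\beta e^{-6\lambda M}$, that is, if $\lambda(\alpha\gamma_0/4-6M)>\ln(1/\beta)$, then $m_\star$ is finite for large $n$.
\item[(2)] \emph{Upper threshold.} The threshold $m^\star$ is finite, and $\bar R_w<R_\val(m)+\xi_n$ whenever $1\le m<m^\star$. The inequality $R_w(m)<R_\val(m)+\xi_n$ holds if and only if $m\in S^\star$.
\item[(3)] \emph{Sweet spot.} If $S_\star\cap S^\star\ne\emptyset$, then $m_\star<m^\star$. Every $m\in(m_\star,m^\star)$ satisfies $R_w(m)<\min\{R_\unw,R_\val(m)\}+\xi_n$.
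\item[(4)] \emph{Empty regimes.} In fact $S_\star=\emptyset$ and $m_\star=\infty$, so the hypotheses in (1) and (3) are never met.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Regret bounds.} Apply Lemma~\ref{lem:mse} three times: to equal weights, to the RCIF weights with $\tau=e^{2\lambda M}$, and to the validation sample with equal weights, $m$ points and no corruption. Lemma~\ref{lem:regret} then gives the bounds $R_\unw$, $\bar R_w$ and $R_\val(m)$, even with $C_2/4$ in place of $C_2$. By~\eqref{eq:key}, $\bar R_w\le R_w(m)$.

\textbf{Part (1).} Since $\Phi$ decreases in $m$, each $m>m_\star$ lies in $S_\star$. Hence $R_w(m)<\xi_n+\beta b_0+C_2\le R_\unw+\xi_n$. The finiteness criterion holds because $\Phi(m)\to e^{-\lambda\alpha\gamma_0/4}$ as $m,n\to\infty$.

\textbf{Part (2).} By~\eqref{eq:key}, every element of $S^\star$ is less than $e^{-2\lambda M}v_0/b_0$. So $m^\star$ is finite, and $1\le m<m^\star$ implies $e^{2\lambda M}b_0<v_0/m$, which gives $\bar R_w<R_\val(m)+\xi_n$. The last assertion follows from the identity
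\begin{equation}\label{eq:diff}
R_w(m)-R_\val(m)=\xi_n+\frac{b_0}{m}\Bigl(e^{6\lambda M}m\Phi(m)-\frac{v_0}{b_0}\Bigr).
\end{equation}

\textbf{Parts (3) and (4).} By~\eqref{eq:key}, $e^{6\lambda M}\Phi(m)\ge1>\beta$ for all $m$. This proves (4), and with it (3).
\end{proof}

\subsection{A counterexample to the printed form of part (2)}\label{app:example}

ZAP's Theorem~7(2) asserts $R_w(m)<R_\val(m)+o(1)$ for every $m<m^\star$. However, $m\Phi(m)$ need not be monotone, so $m<\sup S^\star$ does not imply $m\in S^\star$. The following instance shows that the assertion can fail. It plays no part in the proof above.

\paragraph{Construction.}
Let $\mathcal X=\{x\in\R^2:x_1+x_2=1,\ x\ge0\}$, $q=1$, $z\equiv1$, $\theta^\star=(0,10)^\top$ and $\varepsilon\equiv0$. Take $\alpha=1$, $\beta=1/4$ and $n$ divisible by $4$. The optimal basis is $\{1\}$, and its only edge direction is $\delta=(-1,1)^\top$.

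All labels and all fits, including leave-one-out fits, lie on the unit segment from $\theta^\star$ to $\theta^\star-\delta/\sqrt2$. On this segment the basis $\{1\}$ is uniquely optimal. Thus $\sigma_v=1$, $\kappa\equiv1$ and $\gamma=\sqrt2$. All of ZAP's assumptions hold, for any $\sigma_\varepsilon>0$, with
\[
R=\mu=R_r=\omega=1,\qquad D=\gamma_0=M_\gamma=M=\sqrt2 .
\]

\paragraph{Failure of the printed inequality.}
Choose $\lambda=2\sqrt2$, so that $\lambda M=4$, and choose $\sigma_\varepsilon$ so that $v_0/b_0=8\sigma_\varepsilon^2=100e^{24}$. Then $S^\star=\{m\ge1:m\Phi(m)<100\}$, and $\Phi(m)\to e^{-1}+e^{8-m/8}$ as $n\to\infty$. In this limit,
\[
64\,\Phi(64)\to64(e^{-1}+1)<88,\qquad 8\,\Phi(8)\to8(e^{-1}+e^7)>8000 .
\]
So $m^\star\ge64$ for large $n$, while by~\eqref{eq:diff} the difference $R_w(8)-R_\val(8)$ tends to a positive constant. The printed inequality therefore fails at $m=8<m^\star$. The comparison using $\bar R_w$ holds there by Theorem~\ref{thm:formal}(2).

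\paragraph{Actual effect of reweighting.}
In this instance a corrupted point scores $\sqrt2$ less than a clean point, so its weight is smaller by a factor $e^{4}$. The parameter error falls from $\|\hat\theta-\theta^\star\|=1/4$ to $\|\hat\theta_p-\theta^\star\|=1/(1+3e^4)$, even though $m_\star=\infty$.

\end{document}
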